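\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Optimal Push and Pull-Based Edge Caching\\ by a Charging Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an edge-cache that stores content which keeps changing at a
back-end database. Every fetch has a fixed cost, and every request has a
cost proportional to the number of versions by which the served copy is
out of date. Abolhassani, Tadrous, Eryilmaz and Y\"uksel found the optimal
policy when the database decides on the fetches (push) and when the cache
decides (pull), and combined the two item by item. We give a short proof
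of their three theorems. A single inequality, applied to each request and
summed, bounds the cost of every policy from below, and it is an equality
for the threshold policies. No dynamic programming or renewal theorem is
needed. The proof also shows that the threshold policies are within two
fetches per item of optimal on every finite horizon, and that the push and
pull costs cross exactly once.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Edge-caches increasingly hold content, such as news and social feeds, that
changes while it is stored. Refreshing a copy loads the network, whereas
keeping it means serving an outdated version. The best balance depends on
who makes the decision, since the database sees the updates and the cache
sees the requests.

Abolhassani, Tadrous, Eryilmaz and Y\"uksel \cite{ATEY} settle this
question for Poisson updates and requests. Their main result has three
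parts. The best push policy is a threshold on the age of the copy
\cite[Thm.~1]{ATEY}. The best pull policy fetches at the first request
after a timer expires \cite[Thm.~2]{ATEY}. Finally, an item should be
pushed when the ratio of its request rate to its update rate exceeds a
constant, and pulled otherwise \cite[Thm.~3]{ATEY}.

The existing optimality proofs that we know of go through Markov decision
processes. The authors of \cite{ATEY} treat push and pull separately. In
each case they pass to a discounted discrete-time problem, obtain
thresholds by value iteration, bound them uniformly, and let the discount
vanish by means of general average-cost theorems. For pull, they also need
an exchange argument that moves fetches to request times, and they take
the best timer from \cite{ATEYeh}. The same route is followed in
\cite{Swift} and, for a slotted model, in \cite{Liu}. The authors of
\cite{KS,KKSM} study pull models with holding costs or many users by
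analyzing the average-cost Bellman equations, after showing by induction
that the relative value function is monotone.

In this work, we replace these steps by the inequality
\begin{equation}\label{eq:trivial}
a+(z-a)^+\ge z,
\end{equation}
where $x^+=\max\{x,0\}$. Here $a$ is the age served to a request, and
$(z-a)^+$ is a credit that we charge to the fetch of the copy. We choose
$z$ so that the most credit a copy can expect, even if kept forever, is
the price of one fetch. Then no policy can pay less than $z$ per request.
A policy that keeps each copy exactly as long as it earns credit pays $z$.

The ingredients have a history. Equating a sum of positive parts to an
opening cost is the dual constraint in the facility location algorithm of
Jain and Vazirani \cite{JV}, and it defines the radius of Mettu and
Plaxton \cite{MP}. In our setting the fetches are the facilities and the
requests are the clients. Linear programming duality is used in \cite{TH}
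for a competitive analysis of age against download cost. The rule of
renewing when the marginal cost reaches the optimal average cost is
classical in replacement theory \cite{Berg,AB}, where it is obtained for
the cost ratio of one regenerative cycle, and the push model is a
stochastic clearing system in the sense of \cite{Stidham}. The policies
and cost formulas below are those of \cite{ATEY,ATEYeh}. Our contribution
is the proof, which is organized as follows.

\begin{itemize}
\item In Section~\ref{sec:model}, we recall the model and state a charging
lemma. It covers all history-dependent randomized policies, for push and
pull together, and is proved in the Appendix.
\item In Sections~\ref{sec:push} and~\ref{sec:pull}, we obtain the optimal
push and pull policies, each by solving one scalar equation.
\item In Section~\ref{sec:combined}, we prove that the two costs cross
only once, a fact that \cite{ATEY} reads from a plot, and deduce the
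theorem on combined caching. We also remove its integrality assumption and
recover the genie-aided benchmark of \cite{ATEY}. We conclude in
Section~\ref{sec:conclusion}.
\end{itemize}

\section{System Model}
\label{sec:model}
As in \cite[Thms.~1--3]{ATEY}, a cache with no buffer constraint holds $N$
items. Costs add over the items, so we describe one item $n$ and omit its
index when no confusion can arise.

\noindent\textbf{Demand and Generation Dynamics:}
The set $\cR$ of request times is a Poisson process of rate
$\mu_n=\beta p_n$, where $\beta$ is the total request rate and $p_n$ is
the popularity of the item. The number $V(t)$ of updates by time $t$ is a
Poisson process of rate $\lambda_n$. All these processes are independent.

\noindent\textbf{Fetching and Aging Costs:}
A fetch costs $c_f>0$. Serving a copy that has missed $\Delta$ updates
costs $c_a\Delta$, and $\Delta$ is called its Age-of-Version. We take
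$\mu_n,\lambda_n,c_a>0$, since otherwise one fetch gives average cost
zero, and we write
\[
c=c_f/c_a,\qquad y_n=\mu_n/\lambda_n .
\]

\noindent\textbf{Push-Based and Pull-Based Caching:}
A policy is an increasing sequence of fetch times
$T_1,T_2,\ldots\in[0,\infty]$, finitely many in each bounded interval.
They are stopping times for the observations of the controller, which may
also use independent randomness. The controller observes the updates under
push (paradigm $B$, for back-end), the requests under pull ($E$, for
edge), and both in the genie-aided benchmark ($G$). A fetch at the time of
an update obtains the new version, and a fetch at the time of a request
precedes the service.

\noindent\textbf{Age Dynamics:}
Copy $k$ is the one fetched at $T_k$, and copy $0$ is the one present at
$T_0=0$. We define the \emph{age} of copy $k$ for all $t\ge T_k$, even
after it has been discarded, by
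\begin{equation}\label{eq:age}
A_k(t)=\begin{cases}
V(t)-V(T_k) & \text{under $B$ and $G$},\\
\lambda(t-T_k) & \text{under $E$}.
\end{cases}
\end{equation}
Under pull the fetch times are independent of $V$, so the second line is
the conditional mean of the first and gives the same expected cost. Any
initial age may be added to $A_0$ without affecting the proofs.

\noindent\textbf{Problem Statement:}
Let $K(t)$ be the number of fetches in $[0,t]$, so that a request at time
$t$ receives copy $K(t)$. The total age served and the expected cost up to
time $T$ are
\begin{align*}
D(T)&=\sum_{t\in\cR,\;t\le T}A_{K(t)}(t),\\
J(T)&=c_f\,\E K(T)+c_a\,\E D(T).
\end{align*}
A policy is \emph{optimal with average cost $C$} if $J(T)/T\to C$ under
it, while $\liminf J(T)/T\ge C$ under every policy of its paradigm. These
are the problems \cite[(3) and (7)]{ATEY}. Indeed, under push the cached
age $\Delta(t)$ is independent of $\cR$, so that
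$\E D(T)=\mu\,\E\int_0^T\Delta(t)\,dt$.

The following functions will turn out to be the largest mean credit that
one copy can collect:
\begin{equation}\label{eq:S}
\begin{gathered}
S^B(z)=y\sum_{j\ge0}(z-j)^+,\qquad S^E(z)=z+\tfrac12yz^2,\\
S^G(z)=z+S^B(z).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:charge}
Fix a paradigm $\pi\in\{B,E,G\}$, and let $z>0$ satisfy $S^\pi(z)=c$. Then
for every policy and every $T\ge0$,
\begin{equation}\label{eq:lower}
J(T)\ge\mu c_azT-c_f .
\end{equation}
Call a policy \emph{tight} if it never serves a copy of age above $z$,
never discards a copy of age below $z$, and, when $\pi\ne B$, fetches only
at requests. A tight policy satisfies
\begin{equation}\label{eq:upper}
J(T)\le\mu c_azT+c_f ,
\end{equation}
and hence is optimal with average cost $\mu c_az$.
\end{lemma}
\begin{proof}
We sum \eqref{eq:trivial} over the requests and group the credits by copy.
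The details are in the Appendix.
\end{proof}

\section{Push-Based Edge Caching}
\label{sec:push}
In this section the database controls the fetches. For $m>0$ let
\[
C_n^B(m)=\tfrac12\mu_nc_a(m-1)+\frac{\lambda_nc_f}{m},
\]
and put $C_n^B(0)=\infty$.

\begin{theorem}\label{thm:push}
Let $\eta_n=\lfloor\sqrt{2c/y_n}\rfloor$, and let $\eta_n^*$ minimize
$C_n^B$ over $\{\eta_n,\eta_n+1\}$. Pushing each item $n$ as soon as its
age reaches $\eta_n^*$ is optimal. The average cost is $\sum_nC_n^{B*}$,
where $C_n^{B*}=C_n^B(\eta_n^*)$. Moreover,
\begin{equation}\label{eq:relaxed}
C_n^{B*}\ge\widetilde C_n^B:=\sqrt{2\lambda_n\mu_nc_ac_f}-\tfrac12\mu_nc_a,
\end{equation}
with equality exactly when $\sqrt{2c/y_n}$ is an integer.
\end{theorem}
\begin{proof}
The function $C^B$ is strictly convex on $(0,\infty)$, with minimum
$\widetilde C^B$ at $\sqrt{2c/y}$. This gives the last claim and shows
that $\eta^*$ minimizes $C^B$ over all positive integers. Put
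$z=C^{B*}/(\mu c_a)>0$. For every integer $m\ge1$,
\begin{equation}\label{eq:partial}
y\sum_{j=0}^{m-1}(z-j)-c=ym\Bigl(z-\frac{C^B(m)}{\mu c_a}\Bigr)\le0,
\end{equation}
with equality at $m=\eta^*$. The largest partial sum of the terms $z-j$ is
$\sum_j(z-j)^+$, and it is attained exactly when $m-1\le z\le m$. Hence
$S^B(z)=c$ and $\eta^*-1\le z\le\eta^*$. The policy serves ages at most
$\eta^*-1$ and discards ages at least $\eta^*$. It is therefore tight, and
Lemma~\ref{lem:charge} applies.
\end{proof}

The rule is displayed in \cite[(4)]{ATEY} as $\Delta_n>\eta_n^*$. It must
be read as $\Delta_n\ge\eta_n^*$, in agreement with the cost formula and
the verbal description given there. For example, if $\lambda=\mu=c_a=1$
and $c_f=2$, then $\eta^*=2$ and the optimal cost is $3/2$, while waiting
for age $3$ costs $5/3$.

\section{Pull-Based Edge Caching}
\label{sec:pull}
We now let the cache control the fetches. Denote by $s_n$ the time since
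item $n$ was last fetched.

\begin{theorem}\label{thm:pull}
It is optimal to fetch item $n$ exactly at those requests for it that find
$s_n>\tau_n^*$, where
\[
\tau_n^*=\frac1{\mu_n}\left(\sqrt{1+\frac{2\mu_nc_f}{\lambda_nc_a}}-1\right).
\]
The average cost is $\sum_nC_n^{E*}$, where
\[
C_n^{E*}=\lambda_nc_a\left(\sqrt{1+\frac{2\mu_nc_f}{\lambda_nc_a}}-1\right).
\]
\end{theorem}
\begin{proof}
The positive root of $z+\frac12yz^2=c$ is
$z=(\sqrt{1+2yc}-1)/y=\lambda\tau^*$. The policy fetches exactly when a
request finds a copy of age $\lambda s>z$, so it is tight. By
Lemma~\ref{lem:charge}, it is optimal with cost $\mu c_az=C^{E*}$.
\end{proof}

The competing policies are allowed to fetch between requests. Such a fetch
merely forgoes the term $z$ in $S^E(z)$, which is why no exchange argument
is needed.

\section{Combined Caching}
\label{sec:combined}
In this section we decide which side should control each item. The
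zero-gain threshold $f^*$ of \cite{ATEY} compares $C^{E*}$ with the closed
form $\widetilde C^B$. One computation handles both this comparison and
the comparison with the true push cost $C^{B*}$.

\begin{proposition}\label{prop:cross}
There are positive numbers $f^*$ and $\hat f$, depending only on $c$, such
that
\begin{itemize}
\item[(a)] $C^{E*}-\widetilde C^B$ has the sign of $y-f^*$;
\item[(b)] $C^{E*}-C^{B*}$ has the sign of $y-\hat f$.
\end{itemize}
They satisfy $f^*<2$ and $1<\hat f\le2$. Also, $f^*>1$ if and only if
$c>9/32$, which includes the case $c_f>c_a$ considered in \cite{ATEY}.
\end{proposition}
\begin{proof}
Let $z=C^{E*}/(\mu c_a)$. Then $y=2(c-z)/z^2$, which is strictly
decreasing in $z\in(0,c)$. With $\{x\}$ the fractional part of $x$, set
\[
\psi(x)=\begin{cases}
x+\frac14 & \text{in case (a)},\\
x+\{x\}(1-\{x\}) & \text{in case (b)}.
\end{cases}
\]
In case (a), the cost difference is $\mu c_a(z+\frac12-\sqrt{2c/y})$, and
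$(z+\frac12)^2=z^2+\psi(z)$. In case (b), it has the sign of $S^B(z)-c$,
because $S^B$ is strictly increasing and equals $c$ at $C^{B*}/(\mu c_a)$.
Summing the arithmetic progression gives $S^B(z)=\frac y2(z^2+\psi(z))$.
In both cases, then, the difference has the sign of
\[
\frac y2\bigl(z^2+\psi(z)\bigr)-c=\frac{\psi(z)}{z^2}\bigl(c-H(z)\bigr),
\]
where $H(x)=x+x^3/\psi(x)$.

The function $\psi$ is continuous, with $\psi(x)\ge x$ and, off the
integers, $\psi'\le2$. Thus $3\psi-x\psi'>0$, and $H$ is strictly
increasing. Since $H(0+)=0$ and $H(c)>c$, there is a unique $x_0\in(0,c)$
with $H(x_0)=c$. The difference has the sign of $x_0-z$, which is the sign
of $y-f$ for
\[
f=\frac{2(c-x_0)}{x_0^2}=\frac{2x_0}{\psi(x_0)} .
\]
In case (a), $f<2$, and $f>1$ means $x_0>\frac14$, that is,
$c>H(\frac14)=\frac9{32}$. In case (b), $x\le\psi(x)<2x$ gives $1<f\le2$.
\end{proof}

\begin{theorem}\label{thm:combined}
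Order the items so that $y_1\ge\dots\ge y_N$. Among all schemes that
assign each item either to push or to pull, the least average cost is
\[
C^*=\sum_{n=1}^N\min\{C_n^{B*},C_n^{E*}\}.
\]
\begin{itemize}
\item[(a)] Let $n^*$ be the number of items with $y_n>f^*$, and suppose
that $\sqrt{2c/y_n}$ is an integer for $n\le n^*$. Then $C^*$ is attained
by applying Theorem~\ref{thm:push} to items $1,\dots,n^*$ and
Theorem~\ref{thm:pull} to the others, and
\begin{equation}\label{eq:combined}
\begin{split}
C^*={}&\sum_{n\le n^*}\Bigl(\sqrt{2\lambda_n\mu_nc_ac_f}-\tfrac12\mu_nc_a\Bigr)\\
&+\sum_{n>n^*}\lambda_nc_a\left(\sqrt{1+\frac{2\mu_nc_f}{\lambda_nc_a}}-1\right).
\end{split}
\end{equation}
\item[(b)] With no integrality assumption, $C^*$ is attained by applying
Theorem~\ref{thm:push} to the items with $y_n>\hat f$ and
Theorem~\ref{thm:pull} to the others.
\end{itemize}
\end{theorem}
\begin{proof}
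Theorems~\ref{thm:push} and~\ref{thm:pull}, applied to each item, give the
value $C^*$, and Proposition~\ref{prop:cross}(b) gives (b). For (a),
Proposition~\ref{prop:cross}(a) and \eqref{eq:relaxed} show that
$C_n^{B*}=\widetilde C_n^B<C_n^{E*}$ for $n\le n^*$, and that
$C_n^{E*}\le\widetilde C_n^B\le C_n^{B*}$ for $n>n^*$.
\end{proof}

Part (a) is \cite[Thm.~3]{ATEY}. Its integrality assumption is the one
made at the start of \cite[Sec.~V-A]{ATEY}. Without it,
\eqref{eq:combined} understates the cost of the scheme, by
\eqref{eq:relaxed}, and $f^*$ can be the wrong place to split. For
instance, $c=2$ gives $x_0=1$ in case (b), so that $\hat f=2>f^*$.

Finally, the genie-aided benchmark \cite[Prop.~2]{ATEY} follows in the
same way, with the threshold read as in Section~\ref{sec:push}.

\begin{proposition}\label{prop:genie}
Let $m_n^*$ minimize
\[
C_n^G(m)=\frac{\frac12\mu_nc_am(m-1)+\lambda_nc_f}{\lambda_n/\mu_n+m}
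\]
over the integers $m\ge0$. In the genie-aided paradigm, it is optimal to
fetch item $n$ exactly at those requests for it that find an age of at
least $m_n^*$. The average cost is $\sum_nC_n^G(m_n^*)$.
\end{proposition}
\begin{proof}
Put $z=C^G(m^*)/(\mu c_a)>0$. In place of \eqref{eq:partial} we have
\[
z+y\sum_{j=0}^{m-1}(z-j)-c=(1+ym)\Bigl(z-\frac{C^G(m)}{\mu c_a}\Bigr)\le0,
\]
with equality at $m=m^*$. As before, $S^G(z)=c$ and $m^*-1\le z\le m^*$,
so the policy is tight.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In this work, we derived the optimal push, pull and combined policies of
\cite{ATEY} from one charging lemma. In each paradigm, the root of
$S^\pi(z)=c_f/c_a$ gives both the age beyond which a copy should not be
served and, in units of $c_a$, the optimal cost per request. By
\eqref{eq:lower} and \eqref{eq:upper}, no policy of the same paradigm
improves on the expected cost of the threshold policy by more than $2c_f$
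per item, on any horizon. We have not considered the limited-buffer
extension in \cite[Sec.~V-B]{ATEY}.

\appendix[Proof of Lemma~\ref{lem:charge}]
Let $\cF_t$ be the history of all requests and updates up to time $t$,
together with the randomness of the controller. We use two standard
properties of Poisson processes. First, given the history up to a finite
stopping time, the later requests and updates are again independent
Poisson processes with the same rates. Second,
$\E\sum_{t\in\cR}g(t)=\mu\,\E\int_0^\infty g(t)\,dt$ for any nonnegative
measurable process $g$ independent of $\cR$. All terms below are
nonnegative, so sums and expectations may be interchanged.

\noindent\textbf{Credit of a Copy:}
Define
\[
W_k=\sum_{t\in\cR,\;t\ge T_k}\bigl(z-A_k(t)\bigr)^+ .
\]
The sum includes the requests that copy $k$ does not serve, so it does not
depend on later decisions. Let $k\ge1$ and $T_k<\infty$, and condition on
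$\cF_{T_k}$. Under $B$ and $G$, the age spends a mean time $1/\lambda$ at
each integer $j\ge0$, so the requests after $T_k$ contribute
$y\sum_j(z-j)^+$ on average. Under $E$, they contribute
$\mu\int_0^\infty(z-\lambda s)^+ds=\frac12yz^2$. A request at $T_k$ itself
adds $z$. Under $B$ such a request has probability zero, since $T_k$ is
independent of $\cR$. Therefore
\begin{equation}\label{eq:credit}
\E[W_k\mid\cF_{T_k}]\le S^\pi(z)=c,
\end{equation}
with equality for a tight policy. Likewise $\E W_0\le c$, as an initial
age only lowers $W_0$. Multiplying \eqref{eq:credit} by the indicator of
$\{T_k\le T\}\in\cF_{T_k}$, taking expectations and summing over $k$ gives
\begin{equation}\label{eq:total}
\E\sum_{k=1}^{K(T)}W_k\le c\,\E K(T),
\end{equation}
again with equality for a tight policy.

\noindent\textbf{Arbitrary Policies:}
Apply \eqref{eq:trivial} with $a=A_{K(t)}(t)$ to each request $t\le T$.
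The resulting credit $(z-a)^+$ is one of the terms of $W_{K(t)}$, so
\begin{equation}\label{eq:path}
D(T)+\sum_{k=0}^{K(T)}W_k\ge z\,\bigl|\cR\cap[0,T]\bigr| .
\end{equation}
Taking expectations and using \eqref{eq:total}, we get
$\E D(T)+c\,\E K(T)+c\ge z\mu T$. This is \eqref{eq:lower}.

\noindent\textbf{Tight Policies:}
Every served age is at most $z$, so each use of \eqref{eq:trivial} is an
equality. Ages never decrease, so a discarded copy earns no further
credit. The two sides of \eqref{eq:path} thus differ only by the credit
that copy $K(T)$ earns after time $T$. This is at most the credit of a
copy fetched at time $T$, whose mean is at most $c$ by \eqref{eq:credit}.
Dropping $W_0\ge0$ and using the equality in \eqref{eq:total}, we get
$\E D(T)+c\,\E K(T)\le z\mu T+c$. This is \eqref{eq:upper}.
\ \rule{0.5em}{0.5em}

\end{document}
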